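\documentclass[journal]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Conv}{\mathsf{Conv}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Tightness of the Cut-Set Bound for the Restricted Two-Way Relay Channel with a Full-Support Uplink}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the restricted two-way relay channel with finite alphabets, an arbitrary downlink, and an uplink whose transition probabilities are all positive. The noise may be of any strength. We consider the rate pairs at which the uplink cuts and a downlink cut are simultaneously tight. For binary inputs, such a pair is achievable if and only if it is attained by decode-forward, time shared with linear coding when the uplink is a noisy exclusive-or. For almost every uplink whose output alphabet is no smaller than either input alphabet, it is achievable if and only if time division attains it. For nonsingular uplinks with both downlink cuts tight, achievability forces the uplink to split into Latin squares on the inputs used. These squares need not come from abelian groups: for a class of noisy polynomial uplinks over large fields, including non-abelian ones, the cut-set bound is shown to be the capacity region for every downlink.
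\end{abstract}

\section{Introduction}

In the two-way relay channel (TWRC), two users without a direct link swap messages with the help of a relay. They reach the relay over a multiple-access \emph{uplink}, and the relay answers over a broadcast \emph{downlink}. The channel is \emph{restricted} if the users do not adapt their inputs to what they have received.

Existing schemes attain the cut-set bound of the restricted TWRC, whatever the downlink, for three kinds of uplinks: (i) those on which the relay can decode both messages at no loss in rate~\cite{oechtering}, (ii) finite-field adders with additive noise~\cite{nam08,ojk}, and (iii) deterministic uplinks. The last result is due to Ong and Johnson~\cite{oj}, who also extended it to more users~\cite{ojmulti}. For other uplinks there are inner bounds based on hashing~\cite{yilmaz} and on nested linear codes~\cite{lim}, and the Gaussian capacity region is known to within half a bit~\cite{nam10}. We know of no published converse that separates the capacity region of this model from the cut-set bound.

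The uplinks in (iii) may be non-linear but are noiseless, while those in (ii) are noisy but linear. In this paper we ask for which noisy uplinks the conclusion of~\cite{oj} remains true. Our converses concern uplinks with positive transition probabilities. They apply at the \emph{critical} rate pairs, where the boundary of the downlink region meets the sloping part of the boundary of the uplink region. We prove the following in Sections~\ref{sec:converse} and~\ref{sec:poly}.
\begin{itemize}
\item For every positive binary-input uplink and every downlink, we determine which critical pairs are achievable. We do the same for almost every uplink whose output alphabet is no smaller than either input alphabet. In particular, the theorem of~\cite{oj} fails for the binary multiplier followed by a binary symmetric channel with any crossover probability in $(0,\frac12)$.
\item For positive nonsingular uplinks of any size, a critical pair with both downlink cuts tight is achievable only if the inputs in use split into conditionally independent class indices and Latin squares. This condition is also sufficient for input alphabets of at most three letters.
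\item We find the capacity region, for every downlink, of a class of uplinks that are both noisy and non-linear. They are polynomial maps over a large field with one heavily disturbed and one lightly disturbed output. The class contains products in a non-abelian group.
\end{itemize}

The converses put no restriction on the relay. Their main step shows that a successful relay must know, up to a sublinear number of bits, the output sequence of an explicit \emph{deterministic} uplink. In this sense, every code that meets the bound at a critical pair has first reduced the channel to the kind treated in~\cite{oj}.

The closest converses concern the one-way relay channel~\cite{zhang,wbo,liu}. They rely on the destination's side information being a memoryless channel output, whereas a user's side information here is its own codeword. We borrow Marton's coupling~\cite{marton} and its use for comparing entropies~\cite{pw}, and the fact that good codes have nearly memoryless outputs~\cite{sv}. The sequential construction in Lemma~\ref{lem:profile} is in the spirit of posterior matching~\cite{sf}, and the sampling in Lemma~\ref{lem:sample} is in the spirit of Maurey's empirical method. The achievability proof uses products of algebraic-geometry codes, as in secure computation~\cite{cc}.

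\section{Channel Model}

We use the model of~\cite{oj}. Nodes 1 and 2 are the users, node 0 is the relay, and node $j$ has input $X_j$ and output $Y_j$. All alphabets are finite. The channel is memoryless, with law $p^*(y_0|x_1,x_2)\,p^*(y_1,y_2|x_0)$.

In a code of length $n$, the messages $W_1$ and $W_2$ are independent and uniform. User $j$ sends a codeword $\bX_j$ that depends on $W_j$ only. The relay sends functions of its past outputs, and each user estimates the other message from its own message and its $n$ outputs. A pair $(R_1,R_2)$ is \emph{achievable} if there are codes of unbounded lengths whose rates tend to it and whose average error probabilities tend to zero. These pairs form the capacity region $\mathcal{C}$, which is closed. Logarithms are natural, and $h$ is the binary entropy function.

We write $Y$ for $Y_0$ and $x$ for $(x_1,x_2)$, and call $u_x=p^*(\cdot|x_1,x_2)$ the \emph{output law} of $x$. The uplink is
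\begin{itemize}
\item \emph{positive} (of full support) if $u_x(y)>0$ for all $x$ and $y$;
\item \emph{regular} if, whenever either input is fixed and the other varies, the distinct output laws that occur are linearly independent;
\item \emph{nonsingular} if it is regular and changing exactly one input always changes the output law.
\end{itemize}
Every binary-input uplink is regular. So is every deterministic function followed by an invertible noise matrix.

An \emph{input distribution} is always a product $p=p(x_1)p(x_2)$. We denote the supports of its factors by $\mathcal{S}_1$ and $\mathcal{S}_2$, and put
\begin{align*}
\br(p)&=(r_1,r_2)=\big(I(X_1;Y|X_2),\,I(X_2;Y|X_1)\big),\\
J(p)&=I(X_1;X_2|Y).
\end{align*}
Since the inputs are independent,
\begin{equation}\label{eq:J}
J(p)=r_1+r_2-I(X_1,X_2;Y)=r_2-I(X_2;Y).
\end{equation}

\section{Capacity Outer Bound and Inner Bound}

Let $\mathcal{R}_1$ be the set of non-negative pairs dominated by some $\br(p)$. Let $\mathcal{R}_2$ be the set of non-negative pairs dominated by $(I(X_0;Y_2),I(X_0;Y_1))$ for some $p(x_0)$. The cut-set bound is as follows~\cite{fy,oj}.

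\begin{lemma}\label{lem:outer}
$\mathcal{C}\subseteq\mathcal{R}_\text{out}\triangleq\Conv(\mathcal{R}_1)\cap\mathcal{R}_2$.
\end{lemma}

For the inner bound we use functional-decode-forward~\cite{ojk}. Let $\mathcal{R}_\text{FDF}$ be the set of limiting rate pairs of uplink codes from which the relay recovers, with vanishing error probability, a function $\Phi(W_1,W_2)$ that is injective in each argument. This set is closed. It is convex by time sharing, and closed under lowering either rate by discarding messages.

\begin{lemma}\label{lem:inner}
$\mathcal{R}_\text{FDF}\cap\mathcal{R}_2\subseteq\mathcal{C}$.
\end{lemma}

\begin{IEEEproof}
This is the downlink argument of~\cite[Sec.~V]{oj}. The relay assigns an independent random codeword to each value of $\Phi$, and sends it in the next block. Given its own message, user 2 has one candidate for each value of $W_1$, so it decodes reliably if $R_1<I(X_0;Y_2)$ or if there is only one such value. User 1 is treated likewise. Using many blocks and taking limits completes the proof.
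\end{IEEEproof}

Two subsets of $\mathcal{R}_\text{FDF}$ are standard. The first is the multiple-access capacity region $\mathcal{R}_\text{MAC}$ of the uplink, obtained with $\Phi=(W_1,W_2)$. This is decode-forward. By~\eqref{eq:J}, $\mathcal{R}_\text{MAC}$ contains $\br(p)$ whenever $J(p)=0$.

For the second, suppose that $\mathcal{S}_1$ and $\mathcal{S}_2$ can be labelled by a prime field so that $p$ is uniform and $u_x$ depends only on $x_1+x_2$. A common random linear code with independent dithers lets the relay decode $W_1+W_2$ at any rate below $I(X_1+X_2;Y)=r_1=r_2$ (cf.~\cite{ng,ojk}). So $\br(p)\in\mathcal{R}_\text{FDF}$.

We call a pair $(R_1,R_2)\in\mathcal{R}_\text{out}$ \emph{critical} if
\begin{enumerate}
\item it maximizes $\lambda_1R_1+\lambda_2R_2$ over $\Conv(\mathcal{R}_1)$ for some $\lambda_1,\lambda_2>0$, and
\item it maximizes $\mu_1R_1+\mu_2R_2$ over $\mathcal{R}_2$ for some $\mu_1,\mu_2\ge0$, not both zero.
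\end{enumerate}
It is \emph{fully critical} if $\mu_1$ and $\mu_2$ can both be taken positive. Any pair satisfying 1) is fully critical for some downlink, for example for two parallel erasure channels of capacities $R_1$ and $R_2$.

\section{Tightness of the Outer Bound with a Positive Uplink}\label{sec:converse}

We say that an input distribution $p$ is \emph{Latin of order $s$} if $\mathcal{S}_1$ and $\mathcal{S}_2$ can be partitioned into classes of size $s$ such that
\begin{itemize}
\item $p(x_1)$ and $p(x_2)$ are constant on each class;
\item for each class of $\mathcal{S}_1$ and each class of $\mathcal{S}_2$, the $s\times s$ array $(u_{x_1x_2})$ is a Latin square, i.e., it contains $s$ distinct output laws, each once in every row and every column;
\item the class indices of $X_1$ and $X_2$ are conditionally independent given $Y$.
\end{itemize}
Being Latin of order one is the same as $J(p)=0$.

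\begin{theorem}\label{thm:latin}
Let the uplink be positive and nonsingular, and let the downlink be arbitrary. If a fully critical pair is achievable, then it is a convex combination of pairs $\br(p)$ with $p$ Latin. This condition is also sufficient if both input alphabets have at most three letters, or if all the output laws are distinct.
\end{theorem}

The next theorem needs only one downlink cut to be tight. Given $p$, define the \emph{profile} $L_1(x)\in\mathbb{R}^{\mathcal{Y}}$ as the vector
\begin{equation}\label{eq:profile}
\imath(x,y)=\log\frac{u_x(y)}{p(y|x_2)},\qquad y\in\mathcal{Y},
\end{equation}
shifted by a constant so that its entries sum to zero. Here $p(y|x_2)=\sum_{x_1}p(x_1)u_{x_1x_2}(y)$ for every $x_2$. Two pairs in $\mathcal{S}_1\times\mathcal{S}_2$ have the same profile exactly when their functions $y\mapsto p(x_1|y,x_2)$ are proportional. Put
\[
\mathcal{L}_1(x_2)=\{L_1(x_1,x_2):x_1\in\mathcal{S}_1\},
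\]
and define $L_2(x)$ and $\mathcal{L}_2(x_1)$ by exchanging the users. A positive uplink is \emph{unaligned} if, for every $p$ with $J(p)>0$, the map $\mathcal{L}_1$ is injective on $\mathcal{S}_2$ and the map $\mathcal{L}_2$ is injective on $\mathcal{S}_1$.

A \emph{noisy exclusive-or} is a binary-input uplink for which $u_x$ depends only on $x_1\oplus x_2$. For such an uplink, let $\mathcal{R}_0$ be the convex hull of $\mathcal{R}_\text{MAC}$ and the square $[0,I(X_1\oplus X_2;Y)]^2$, evaluated for uniform inputs. For all other uplinks, let $\mathcal{R}_0=\mathcal{R}_\text{MAC}$. In both cases, $\mathcal{R}_0\subseteq\mathcal{R}_\text{FDF}$ and $\mathcal{R}_0\subseteq\Conv(\mathcal{R}_1)$.

\begin{theorem}\label{thm:complete}
Let the uplink be positive. Suppose that it has binary inputs, or that it is regular and unaligned. Then, for every downlink, a critical pair is achievable if and only if it lies in $\mathcal{R}_0$. Hence $\mathcal{C}=\mathcal{R}_\text{out}$ for every downlink if and only if $\Conv(\mathcal{R}_1)=\mathcal{R}_0$.
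\end{theorem}

Let $\mathcal{R}_\text{TD}$ be the time-division region, i.e., the convex hull of the points of $\mathcal{R}_1$ on the two axes.

\begin{corollary}\label{cor:generic}
Fix alphabets with $2\le|\mathcal{X}_j|\le|\mathcal{Y}|$ for $j=1,2$. For Lebesgue-almost every uplink and for every downlink, a critical pair is achievable if and only if it lies in $\mathcal{R}_\text{TD}$.
\end{corollary}

\begin{remark}
Let $Y=X_1X_2\oplus Z$ with binary inputs and $\Pr\{Z=1\}=\epsilon\in(0,\frac12)$. The sum rate in $\mathcal{R}_0=\mathcal{R}_\text{MAC}$ is at most $C=\log2-h(\epsilon)$. If each user sends a one with probability $a$, then
\[
r_1+r_2=2a\big[h\big(a(1-\epsilon)+(1-a)\epsilon\big)-h(\epsilon)\big].
\]
At $a=\frac12$, this has value $C$ and derivative $2C>0$. So $\Conv(\mathcal{R}_1)\ne\mathcal{R}_0$, and the cut-set bound is not tight for some downlink. For $\epsilon=0$, it is tight for all downlinks~\cite{oj}.
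\end{remark}

In the rest of this section the uplink is positive. Each lemma also holds with the users exchanged.

\subsection{Codes at a Critical Pair}

Take a sequence of codes that achieves a critical pair $(R_1,R_2)$. Write $\bX=(\bX_1,\bX_2)$, and let $\bY$ be the word received by the relay. Let $M_1$ be the word received by user 2, who wants $W_1$, and $M_2$ the word received by user 1. Since the users are restricted, $\bX-\bY-M_j$ is a Markov chain.

Let $p_t$ be the input distribution at time $t$. By Fano's inequality,
\begin{align}
nR_1-o(n)&\le I(\bX_1;M_1|\bX_2)\nonumber\\
&\le I(\bX_1;\bY|\bX_2)\le\sum_{t=1}^n r_1(p_t),\label{eq:fano}
\end{align}
and likewise for $R_2$. Each $p_t$ satisfies $\sum_j\lambda_jr_j(p_t)\le\sum_j\lambda_jR_j$. As both weights are positive, every step in both chains is tight to within $o(n)$. Thus
\begin{align}
\sum_{t=1}^n H(Y_t|X_{2,t})-H(\bY|\bX_2)&=o(n),\label{eq:g1}\\
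I(\bX_1;\bY|\bX_2,M_1)&=o(n),\label{eq:g2}
\end{align}
and the same holds with the users exchanged. From here on, $Y_t$ is the relay's output and $X_t$ the input pair at time $t$.

On the downlink, $\sum_j\mu_jI(\bY;M_j)\le n\sum_j\mu_jR_j$. Also, $I(\bY;M_j)=I(\bX;M_j)+I(\bY;M_j|\bX)$, and $I(\bX;M_j)\ge nR_j-o(n)$. Therefore
\begin{equation}\label{eq:g3}
I(\bY;M_j|\bX)=o(n)\quad\text{if }\mu_j>0.
\end{equation}

We next remove time sharing. Pass to a subsequence along which the empirical measure of $(p_1,\dots,p_n)$ converges weakly, and let $\mathcal{P}$ be the support of the limit. By the tightness of~\eqref{eq:fano}, the mean of $\br(p)$ under the limit is $(R_1,R_2)$. Since $\mathcal{P}$ is compact,
\begin{equation}\label{eq:hull}
(R_1,R_2)\in\Conv\{\br(p):p\in\mathcal{P}\}.
\end{equation}

Fix $p\in\mathcal{P}$. All single-letter quantities below refer to $p$. Choose $\epsilon_n\to0$ with $\epsilon_n\ge1/n$ such that $n\epsilon_n$ bounds all the terms in \eqref{eq:g1}--\eqref{eq:g3}. Every open ball around $p$ contains a fraction of the $p_t$ that is bounded away from zero for large $n$. By shrinking the ball slowly, we find $m\ge n\sqrt{\epsilon_n}$ times at which $p_t\to p$ uniformly. Then $m\to\infty$, and the terms in \eqref{eq:g1}--\eqref{eq:g3} are $o(m)$.

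Number these times $1,\dots,m$. Let $Y^m$ be the relay's outputs at these times, and $O$ its outputs at all other times. Given $(\bX,O)$, the word $Y^m$ has law $\prod_tu_{X_t}$. From~\eqref{eq:g1} and the chain rule,
\begin{equation}\label{eq:flat}
H(Y^m|\bX_j,O)=mH(Y|X_j)+o(m),\quad j=1,2.
\end{equation}

We call a random variable $M$ a \emph{carrier of message 1} if
\begin{subequations}
\begin{align}
I(M;\bX|Y^m,O)&=o(m),\label{eq:c1}\\
I(M;Y^m|\bX,O)&=o(m),\label{eq:c2}\\
I(\bX_1;Y^m|\bX_2,M,O)&=o(m).\label{eq:c3}
\end{align}
\end{subequations}
Carriers of message 2 are defined by exchanging the users. By \eqref{eq:g2} and \eqref{eq:g3}, $M_j$ is a carrier of message $j$ if $\mu_j>0$.

For a function $F$ of an input pair, write $F^m=(F(X_t))_{t\le m}$. We call $F$ \emph{decodable} if
\[
H(F^m|Y^m,O)=o(m).
\]
The expected number of times with $X_t\notin\mathcal{S}_1\times\mathcal{S}_2$ is $o(m)$. So this property depends only on the partition of $\mathcal{S}_1\times\mathcal{S}_2$ induced by $F$. Here and below we use a consequence of Fano's inequality: if two words of length $m$ differ in an expected $o(m)$ places, then each has conditional entropy $o(m)$ given the other.

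\subsection{Functions That the Relay Must Decode}

\begin{lemma}\label{lem:profile}
If message 1 has a carrier, then $L_1$ is decodable.
\end{lemma}

The idea is to bias the uplink noise against user 2 in a way that the relay cannot detect. If the relay were uncertain about $L_1$, the biased channel would convey less information than the carrier does.

\begin{IEEEproof}
Write $L_t=L_1(X_t)$ in this proof, let $M$ be the carrier, and put $N=(M,O)$. For a word $A^m$ over $\mathcal{Y}$ that is jointly distributed with $(\bX,N)$, define
\[
\Delta(A^m)=-H(A^m|\bX,N)-\E\sum_t\log p(A_t|X_{2,t}).
\]

\emph{Step 1: a lower bound on $\Delta$.} Suppose that $(A^m,N)$ has the same law as $(Y^m,N)$. The second term of $\Delta$ is a cross entropy, so it is at least $H(A^m|\bX_2,O)$. Hence
\begin{align}
\Delta(A^m)&\ge I(M;A^m|\bX_2,O)\nonumber\\
&\ge H(M|\bX_2,O)-H(M|A^m,O)\nonumber\\
&=H(M|\bX_2,O)-H(M|Y^m,O)\nonumber\\
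&=I(M;Y^m|\bX_2,O)-I(M;\bX_2|Y^m,O)\nonumber\\
&\ge I(\bX_1;Y^m|\bX_2,O)-o(m)\nonumber\\
&=mr_1-o(m),\label{eq:lower}
\end{align}
where the last two lines use \eqref{eq:c1}, \eqref{eq:c3}, and \eqref{eq:flat}.

Let $\bar Y^m$ be a fresh uplink output, with law $\prod_tu_{X_t}$ given $(\bX,N)$. Marton's inequality~\cite{marton} states that a law $P$ and a product law $Q$ on words of length $m$ can be coupled with expected Hamming distance at most $\sqrt{mD(P\|Q)/2}$. By~\eqref{eq:c2}, we can therefore couple $\bar Y^m$ and $Y^m$, given $(\bX,N)$, at expected distance $o(m)$.

It follows that \eqref{eq:lower} also holds if $(A^m,N)$ has the same law as $(\bar Y^m,N)$. To see this, apply to $(A^m,N)$ the conditional law of $Y^m$ given $(\bar Y^m,N)$ in the coupling. This produces a word to which \eqref{eq:lower} applies. It changes an expected $o(m)$ letters, and so changes $\Delta$ by $o(m)$.

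\emph{Step 2: an undetectable bias.} Fix $\epsilon\in(0,1)$ with $\epsilon\le\min_{x,y}u_x(y)$. Each $u_x$ is a mixture of the uniform law, with weight $\epsilon$, and another law $u_x'$. So we can generate $\bar Y^m$ as follows. Put each time into a set $T$ with probability $\epsilon$, independently of everything else. Draw $\bar Y_t$ uniformly if $t\in T$, and from $u'_{X_t}$ otherwise. Let $V=(N,T,\bar Y_{T^c})$.

Define a word $\tilde Y^m$ that equals $\bar Y^m$ outside $T$. For $t\in T$, in increasing order, put
\[
\xi_t=L_t-\E[L_t\,|\,V,\tilde Y^{t-1}],
\]
and draw $\tilde Y_t$, given $(\bX,V,\tilde Y^{t-1})$, from the law
\[
y\mapsto |\mathcal{Y}|^{-1}-\theta\,\xi_t(y).
\]
The vectors $\xi_t$ are bounded and their entries sum to zero. So this is a probability law for a small constant $\theta>0$, which we choose with $\theta|\mathcal{Y}|\le\frac12$.

Given only $(V,\tilde Y^{t-1})$, the letter $\tilde Y_t$ is exactly uniform for $t\in T$. Hence $(\tilde Y^m,N)$ has the same law as $(\bar Y^m,N)$, and \eqref{eq:lower} applies to $\tilde Y^m$.

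Let $\sigma=\E\sum_{t\in T}\|\xi_t\|_2^2$. Relative entropy is at most the $\chi^2$-divergence, so the chain rule gives
\begin{equation}\label{eq:leak}
I(\bX;\tilde Y^m|V)=\E\,D\big(P_{\tilde Y^m|\bX,V}\,\big\|\,P_{\bar Y^m|\bX,V}\big)\le\theta^2|\mathcal{Y}|\sigma.
\end{equation}
By convexity, $\E\,D(P_{\tilde Y^m|\bX,N}\|\prod_tu_{X_t})$ obeys the same bound. Next, $\xi_t$ is orthogonal to constant vectors and has conditional mean zero. With $\imath$ as in~\eqref{eq:profile}, this gives
\begin{align*}
\E\sum_t\imath(X_t,\tilde Y_t)&=\E\sum_t\imath(X_t,\bar Y_t)-\theta\,\E\sum_{t\in T}\langle\xi_t,L_t\rangle\\
&=mr_1-\theta\sigma+o(m).
\end{align*}
Adding the two estimates,
\begin{align*}
\Delta(\tilde Y^m)&=\E\,D\Big(P_{\tilde Y^m|\bX,N}\,\Big\|\prod_tu_{X_t}\Big)+\E\sum_t\imath(X_t,\tilde Y_t)\\
&\le mr_1-\theta\sigma/2+o(m).
\end{align*}
Comparison with~\eqref{eq:lower} shows that $\sigma=o(m)$.

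\emph{Step 3: decoding.} The profile takes finitely many values. Rounding $\E[L_t|V,\tilde Y^{t-1}]$ to the nearest one therefore errs at an expected $O(\sigma)$ times in $T$. So $H(L_T|V,\tilde Y^m)=o(m)$, and \eqref{eq:leak} gives $H(L_T|V)=o(m)$.

To pass from $T$ to all times, put
\[
a_t=H\big(L_t\,\big|\,N,\,T\setminus\{t\},\,L_{T\setminus\{t\}},\,\bar Y_{T^c\setminus\{t\}}\big).
\]
The event $t\in T$ is independent of the collection of variables appearing here. Hence
\[
H(L_T|V)\ge\epsilon\sum_ta_t,\qquad H(L^m|V,L_T)\le\sum_ta_t,
\]
and so $H(L^m|V)=o(m)$. Consequently,
\[
H(L^m|N,\bar Y^m)\le H(T)+o(m)=mh(\epsilon)+o(m).
\]
The left side does not depend on $\epsilon$, so it is $o(m)$. The coupling in Step 1 lets us replace $\bar Y^m$ by $Y^m$, and \eqref{eq:c1} lets us remove $M$ from the conditioning.
\end{IEEEproof}

The next lemma shows that a relay that knows the value of a function also knows which values the function would have taken for the other inputs of user 1.

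\begin{lemma}\label{lem:sample}
Let the uplink be regular and let $F$ be decodable. Suppose that $F(x_1,x_2)=F(x_1',x_2)$ whenever $u_{x_1x_2}=u_{x_1'x_2}$. Then the set-valued function $K(x_2)=\{F(x_1,x_2):x_1\in\mathcal{S}_1\}$ is decodable.
\end{lemma}

\begin{IEEEproof}
Fix $\delta\in(0,1)$, and erase each letter of $Y^m$ independently with probability $\delta$. Let $\Omega$ consist of $O$ and the partly erased word, and let $\Omega_{-t}$ be $\Omega$ without its entry for time $t$. Then
\begin{equation}\label{eq:cheap}
H(F^m|\Omega)\le\delta m\log|\mathcal{Y}|+o(m).
\end{equation}

By~\eqref{eq:flat}, the expected divergence of $P_{Y^m|\bX_2,O}$ from $\prod_tp(\cdot|X_{2,t})$ is $o(m)$. Apply the chain rule with the unerased letters first. The divergence of the erased letters from a product law is at least the sum of their marginal divergences, so
\[
\delta\sum_t\E\,D\big(P_{Y_t|\Omega_{-t},\bX_2}\,\big\|\,p(\cdot|X_{2,t})\big)=o(m).
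\]
Both laws in the $t$-th term are mixtures of the laws $u_{x_1X_{2,t}}$. By regularity, the weights of the distinct laws in such a mixture are linear functions of the mixture. Pinsker's inequality then shows, for a uniformly random $t$, that the conditional distribution of $u_{X_t}$ given $(\Omega_{-t},\bX_2)$ is within $o(1)$, in probability, of the distribution of $u_{x_1X_{2,t}}$ with $x_1\sim p(x_1)$.

Conditioning also on the entry for time $t$ multiplies these probabilities by factors between $c$ and $1/c$, where $c=\min_{x,y}u_x(y)$. So there is a constant $c'>0$, not depending on $\delta$, with the following property. With probability $1-o(1)$, the law of $F(X_t)$ given $(\Omega,\bX_2)$ puts mass at least $c'$ on each element of $K(X_{2,t})$, and mass $o(1)$ elsewhere.

Now draw $k$ copies of $F^m$, conditionally independently given $(\Omega,\bX_2)$. The set of their $t$-th letters equals $K(X_{2,t})$, except with a probability whose average over $t$ is at most $|\mathcal{X}_1|(1-c')^k+o(1)$. Each copy satisfies~\eqref{eq:cheap}. By Fano's inequality,
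\begin{align*}
H(K^m|Y^m,O)&\le H(K^m|\Omega)\\
&\le k\delta m\log|\mathcal{Y}|+m\eta_k+o(m),
\end{align*}
where $\eta_k$ does not depend on $\delta$ and tends to zero as $k\to\infty$. Divide by $m$, and let $m\to\infty$, then $\delta\to0$, and then $k\to\infty$.
\end{IEEEproof}

On the other hand, the relay cannot know too much about a single user.

\begin{lemma}\label{lem:single}
If a function $K$ of $x_2$ is decodable, then $I(K;Y|X_1)\le I(X_2;Y)$. If, in addition, $K$ is injective on $\mathcal{S}_2$, then $J(p)=0$.
\end{lemma}

\begin{IEEEproof}
By~\eqref{eq:flat} with $j=1$,
\[
H(K^m|O)\ge I(K^m;Y^m|\bX_1,O)\ge mI(K;Y|X_1)-o(m).
\]
By decodability and~\eqref{eq:flat} with $j=2$,
\begin{align*}
H(K^m|O)&\le I(\bX_2;Y^m|O)+o(m)\\
&\le mI(X_2;Y)+o(m).
\end{align*}
This proves the first claim. The second follows from~\eqref{eq:J}.
\end{IEEEproof}

\begin{lemma}\label{lem:latin}
If the uplink is nonsingular and both messages have carriers, then $p$ is Latin.
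\end{lemma}

\begin{IEEEproof}
A pair of decodable functions is decodable, so there is a finest decodable function $F$ on $\mathcal{S}_1\times\mathcal{S}_2$. View it as an array with rows $x_1$ and columns $x_2$. By Lemma~\ref{lem:profile}, $F$ determines $L_1$ and $L_2$. Two cells of a column with the same $L_1$ have the same output law, and likewise for rows and $L_2$. By nonsingularity, $F$ is injective in each argument.

Let $K_2(x_2)$ be the set of entries of column $x_2$, and $K_1(x_1)$ that of row $x_1$. We take the level sets of $K_1$ and $K_2$ as the classes. Both functions are decodable by Lemma~\ref{lem:sample}, so $F$ determines them. Each value $f$ of $F$ is thus confined to one block, i.e., to one pair $(k_1,k_2)$ of classes. It occurs in every column and every row of that block, and only once in each. So every block is a Latin square, and all classes have a common size $s$.

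We claim that $p(x_1|y,x_2)$ depends on $(x_1,x_2)$ only through $F$. Let $x_2$ and $x_2'$ lie in one class, and let $\pi$ be the permutation of $\mathcal{S}_1$ with $F(x_1,x_2)=F(\pi x_1,x_2')$. Equality of the profiles gives constants $c(x_1)$ with
\[
p(\pi x_1|y,x_2')=c(x_1)\,p(x_1|y,x_2)\quad\text{for all }y.
\]
Summing over $x_1$ yields $\sum_{x_1}(c(x_1)-1)\,p(x_1|y,x_2)=0$ for all $y$. The functions $p(x_1|\cdot,x_2)$ are linearly independent by nonsingularity, so $c(x_1)=1$. This proves the claim.

Write $p(x_1|y,x_2)=\beta(f|y)$, where $f=F(x_1,x_2)$. Summing $p(x_1,x_2|y)=\beta(f|y)p(x_2|y)$ over the $s$ cells with value $f$ gives $p(f|y)=\beta(f|y)p(k_2|y)$. Together with the same argument for rows, this shows that
\[
p(x_1,x_2|y)=p(f|y)\,p(x_2|k_2,y)=p(f|y)\,p(x_1|k_1,y).
\]
Thus $p(x_2|k_2,y)=p(x_1|k_1,y)$ throughout the block, and both equal $1/s$. So each input is uniform within its class, and $p(x_1,x_2|y)=p(f|y)/s$. By Bayes' rule, $u_x$ is a function of $F(x)$. Since $u_x$ is injective in each argument, the output laws in each block form a Latin square.

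Finally, $p(x_2|k_2,y)=1/s$ implies that $I(X_2;Y)=I(K_2;Y)$. By Lemma~\ref{lem:single},
\[
I(K_2;X_1|Y)=I(K_2;Y|X_1)-I(K_2;Y)\le0.
\]
So the class indices are conditionally independent given $Y$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:latin}}

At an achievable fully critical pair, both messages have carriers. Every $p\in\mathcal{P}$ is then Latin by Lemma~\ref{lem:latin}, and necessity follows from~\eqref{eq:hull}.

For sufficiency, by Lemma~\ref{lem:inner} and convexity it is enough to show that $\br(p)\in\mathcal{R}_\text{FDF}$ for every Latin $p$. If $s=1$, then $\br(p)\in\mathcal{R}_\text{MAC}$. This is the only case when all output laws are distinct. If $s>1$ and the input alphabets have at most three letters, then $s\in\{2,3\}$ and each support is a single class. Every Latin square of order two or three is a relabelled addition table modulo $s$, so linear coding attains $\br(p)$. \hfill$\blacksquare$

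\subsection{Proof of Theorem~\ref{thm:complete}}

A critical pair in $\mathcal{R}_0$ is achievable by Lemma~\ref{lem:inner}. Conversely, let a critical pair be achievable, and assume by symmetry that $\mu_1>0$. By~\eqref{eq:hull}, it suffices to show that $\br(p)\in\mathcal{R}_0$ for each $p\in\mathcal{P}$. This holds if $J(p)=0$, so suppose that $J(p)>0$.

By Lemma~\ref{lem:profile}, $L_1$ is decodable. By Lemma~\ref{lem:sample}, so is $\mathcal{L}_1$. By Lemma~\ref{lem:single}, $\mathcal{L}_1$ is not injective on $\mathcal{S}_2$. This is impossible for an unaligned uplink.

Now let the inputs be binary. Both supports are full because $J(p)>0$, and we have just shown that $\mathcal{L}_1(0)=\mathcal{L}_1(1)$. If this set had one element, then $u_x$ would not depend on $x_1$, and $J(p)$ would be zero. So it has two elements, and $L_1$ induces the same partition as either $x_1$ or $x_1\oplus x_2$. The former is excluded by Lemma~\ref{lem:single} with the users exchanged.

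So $S=x_1\oplus x_2$ is decodable. The word $S^m$ is a function of $\bX$, and together with $\bX_1$ it determines the inputs at times $1,\dots,m$. It is therefore a carrier of message 2. The same argument now shows that $L_2$ also induces the partition of $x_1\oplus x_2$. In particular, changing one input always changes the output law, so the uplink is nonsingular. By Lemma~\ref{lem:latin}, $p$ is Latin, and its order is two because $J(p)>0$. Thus $p$ is uniform, the uplink is a noisy exclusive-or, and $\br(p)\in\mathcal{R}_0$.

It remains to prove the last claim. If $\Conv(\mathcal{R}_1)=\mathcal{R}_0$, then Lemmas~\ref{lem:outer} and~\ref{lem:inner} give $\mathcal{C}=\mathcal{R}_\text{out}$. Otherwise, some $\lambda_1R_1+\lambda_2R_2$ with non-negative weights has a larger maximum over $\Conv(\mathcal{R}_1)$ than over $\mathcal{R}_0$. By continuity, we may take both weights positive. A maximizer is critical for some downlink, and it is not achievable. \hfill$\blacksquare$

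\subsection{Proof of Corollary~\ref{cor:generic}}

Since $|\mathcal{Y}|\ge|\mathcal{X}_j|$, almost every uplink is positive and nonsingular. Consider such an uplink and any $p$ whose supports both have at least two letters. This includes every $p$ with $J(p)>0$.

If $\mathcal{L}_1(x_2)=\mathcal{L}_1(x_2')$ with $x_2\ne x_2'$, then there are $a\ne a'$ and $b\ne b'$ for which $u_{ax_2}/u_{a'x_2}$ is proportional to $u_{bx_2'}/u_{b'x_2'}$. The same holds with the users exchanged. If $J(p)=0$, then $u_{ab}u_{a'b'}=u_{ab'}u_{a'b}$ for some $a\ne a'$ and $b\ne b'$.

Each of these finitely many conditions is a non-trivial polynomial relation among the output laws of four different input pairs, and none involves $p$. So almost every uplink is unaligned, and has $J(p)=0$ only when one input is constant. For such an uplink, the preceding proof shows that $\br(p)$ lies on an axis for every $p\in\mathcal{P}$. Necessity follows from~\eqref{eq:hull}, and sufficiency from $\mathcal{R}_\text{TD}\subseteq\mathcal{R}_\text{MAC}$. \hfill$\blacksquare$

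\section{The Capacity of a Class of TWRCs with Noisy Non-Linear Uplinks}\label{sec:poly}

The results for two and three letters might suggest that the Latin squares in Theorem~\ref{thm:latin} must be addition tables of abelian groups. We now show that this is false.

Let $X_j=(A_j,B_j)\in\F_q^\ell\times\F_q$, and let $\varphi$ be any polynomial over $\F_q$ in $2\ell$ variables, of total degree at most $d$, where $d\ge1$. Consider the uplink
\begin{equation}\label{eq:poly}
Y=\big(A_1+A_2+Z,\;B_1+B_2+\varphi(A_1,A_2)+Z'\big),
\end{equation}
where $Z$ and $Z'$ are independent noise variables. Fix a non-trivial additive character $\psi$ of $\F_q$. For $c\in\F_q^\ell$, put $\hat P(c)=\E\,\psi(\langle c,Z\rangle)$, and let
\[
\rho=\max_{c\ne0}|\hat P(c)|,\qquad\Gamma=\sum_c|\hat P(c)|^2.
\]

\begin{theorem}\label{thm:poly}
Let $q$ be an even power of a prime with $\sqrt q>8d+1$. Suppose that
\begin{equation}\label{eq:noise}
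2\Gamma\rho^{1/(2d)}\le1\quad\text{and}\quad\Pr\{Z'\ne0\}<\tfrac14.
\end{equation}
Then, for the uplink~\eqref{eq:poly} and every downlink,
\[
\mathcal{C}=\mathcal{R}_\text{out}=[0,C+C']^2\cap\mathcal{R}_2,
\]
where $C=\ell\log q-H(Z)$ and $C'=\log q-H(Z')$.
\end{theorem}

The first condition in~\eqref{eq:noise} holds, for example, whenever $Z$ is sufficiently close to uniform.

\begin{remark}
Take $\ell=2$, and let $\varphi$ be the product of the first coordinate of $A_1$ and the second coordinate of $A_2$. The noiseless part of~\eqref{eq:poly} is then the product in the Heisenberg group. Choose noise laws that satisfy~\eqref{eq:noise}, are positive, and have no vanishing Fourier coefficient. The uplink is then positive and nonsingular, and only the uniform input distribution has $\br(p)=(C+C',C+C')$. Its array of output laws is the table of a non-abelian group. No relabelling turns this into the table of an abelian group, since isotopic groups are isomorphic~\cite{albert}.
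\end{remark}

We use the following facts about one-point algebraic-geometry codes~\cite{tvz},~\cite[Ch.~2 and 7]{stichtenoth}. For square $q$, there are lengths $n\to\infty$ and genera $g$ with $n/g\to\sqrt q-1$, and nested linear codes $\mathcal{A}_0\subseteq\mathcal{A}_1\subseteq\dots\subseteq\F_q^n$, such that
\begin{itemize}
\item $\mathcal{A}_0$ contains the all-one word, and the componentwise product of a word of $\mathcal{A}_k$ and a word of $\mathcal{A}_{k'}$ lies in $\mathcal{A}_{k+k'}$;
\item for $k<n$, $\mathcal{A}_k$ has dimension at most $k+1$ and minimum distance at least $n-k$, and its dual has minimum distance at least $k-2g+2$.
\end{itemize}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:poly}]
Both coordinates of $\br(p)$ are at most $C+C'$, with equality for uniform inputs. So $\Conv(\mathcal{R}_1)=[0,C+C']^2$. By Lemmas~\ref{lem:outer} and~\ref{lem:inner}, it suffices to show that the corner of this square lies in $\mathcal{R}_\text{FDF}$.

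Put $k=\lfloor n/(2d)\rfloor$. Let $\mathcal{A}=(\mathcal{A}_k)^\ell$, viewed as a code of length $n$ over $\F_q^\ell$, and let $\mathcal{B}=\mathcal{A}_{dk}$. Applying $\varphi$ letter by letter to two words of $\mathcal{A}$ gives a word of $\mathcal{B}$. The code $\mathcal{B}$ has minimum distance at least $n/2$ and dimension at most $n/2+1$. For large $n$ we have $2g\le n/(4d)$, so every non-zero word of the dual $\mathcal{A}^\perp$ has more than $\lceil n/(4d)\rceil$ non-zero letters.

The scheme is as follows.
\begin{itemize}
\item Choose linear maps $G:\F_q^\kappa\to\mathcal{A}$ and $G':\F_q^{\kappa'}\to\F_q^n$ uniformly and independently.
\item The message of user $j$ is $(v_j,v_j',b_j)\in\F_q^\kappa\times\F_q^{\kappa'}\times\mathcal{B}$. The user sends $Gv_j$ on its first input and $G'v_j'+b_j$ on its second.
\item The first output is $G(v_1+v_2)$ plus noise. The relay decodes $v_1+v_2$ from it. By Appendix~\ref{app:a}, this is reliable with $\frac{\kappa}{n}\log q$ arbitrarily close to $C$.
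\item The second output is $G'(v_1'+v_2')+b$ plus noise, where $b=b_1+b_2+\varphi(Gv_1,Gv_2)$ lies in $\mathcal{B}$. The relay decodes $(v_1'+v_2',b)$ from it. By Appendix~\ref{app:b}, this is reliable with $\frac1n(\kappa'\log q+\log|\mathcal{B}|)$ arbitrarily close to $C'$.
\end{itemize}
Some fixed $G$ and $G'$ do at least as well as the average. The decoded function $\Phi=(v_1+v_2,v_1'+v_2',b)$ is injective in each message: a user first recovers the other user's $v_j$ and $v_j'$, then computes $\varphi(Gv_1,Gv_2)$, and then recovers the other user's $b_j$. So $(C+C',C+C')\in\mathcal{R}_\text{FDF}$.
\end{IEEEproof}

\section{The Remaining Cases}

The classification above is not complete for all uplinks. We have not determined which Latin input distributions attain the cut-set bound when an input alphabet has four or more letters. Theorem~\ref{thm:poly} shows that the answer includes non-abelian cases. Our converses also require positivity, and some such assumption is necessary, since the bound is tight for all deterministic uplinks~\cite{oj}. Finally, because $\mathcal{C}$ is closed, each critical pair that we exclude lies at a positive distance from $\mathcal{C}$. We have not computed that distance.

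\appendices

\section{}\label{app:a}

If $C=0$, take $\kappa=0$. Otherwise, fix $\eta>0$ and let $\mathcal{T}$ be the set of noise words of probability at least $e^{-n(H(Z)+\eta)}$. The relay looks for a unique $v$ such that its first output minus $Gv$ lies in $\mathcal{T}$. The true noise word $Z^n$ lies in $\mathcal{T}$ with probability tending to one.

For a wrong candidate, the difference of the two codewords is uniform on $\mathcal{A}$ and independent of $Z^n$. Let $\tilde Z^n$ be an independent copy of $Z^n$. The candidate passes the test with probability
\begin{align}
\frac{\E|\mathcal{T}\cap(Z^n+\mathcal{A})|}{|\mathcal{A}|}
&\le\frac{e^{n(H(Z)+\eta)}}{|\mathcal{A}|}\Pr\{\tilde Z^n-Z^n\in\mathcal{A}\}\nonumber\\
&=e^{-n(C-\eta)}\sum_{c\in\mathcal{A}^\perp}\prod_{t=1}^n|\hat P(c_t)|^2,\label{eq:poisson}
\end{align}
where the equality is Poisson summation.

Put $w=\lceil n/(4d)\rceil$. Every non-zero $c\in\mathcal{A}^\perp$ has only non-zero letters on some set of $w$ positions. For a given set, $c$ is determined by its letters outside the set, because $\mathcal{A}^\perp$ has minimum distance greater than $w$. Since $\rho\le1\le\Gamma$, the non-zero words contribute at most
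\[
\binom nw\rho^{2w}\Gamma^{n-w}\le\big(2\Gamma\rho^{1/(2d)}\big)^n\le1
\]
to the sum in~\eqref{eq:poisson}. So some wrong candidate passes with probability at most $2q^\kappa e^{-n(C-\eta)}$. This tends to zero if $\kappa\log q\le n(C-2\eta)$.

\section{}\label{app:b}

Since $q>16$, we have $H(Z')\le\log2+\frac14\log q<\frac12\log q$, and so $C'>\frac12\log q$. As $\mathcal{B}$ has dimension at most $n/2+1$, for small $\eta>0$ and large $n$ there is a largest integer $\kappa'\ge0$ with $q^{\kappa'}|\mathcal{B}|\le e^{n(C'-2\eta)}$. We use this $\kappa'$.

Let $\mathcal{T}'$ be the set of noise words that have probability at least $e^{-n(H(Z')+\eta)}$ and fewer than $n/4$ non-zero letters. By~\eqref{eq:noise}, the true noise word lies in $\mathcal{T}'$ with probability tending to one. The relay looks for a unique $(v',b)\in\F_q^{\kappa'}\times\mathcal{B}$ such that its second output minus $(G'v'+b)$ lies in $\mathcal{T}'$.

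Two words of $\mathcal{T}'$ differ in fewer than $n/2$ places. So if the true noise word is in $\mathcal{T}'$, no candidate with the correct $v'$ and a wrong $b$ passes. For a candidate with a wrong $v'$, the tested word is uniform on $\F_q^n$, by the choice of $G'$. Hence some such candidate passes with probability at most $q^{\kappa'}|\mathcal{B}|\,|\mathcal{T}'|\,q^{-n}\le e^{-n\eta}$.

\begin{thebibliography}{99}

\bibitem{oechtering} T.~J. Oechtering, C.~Schnurr, I.~Bjelakovi\'c, and H.~Boche, ``Broadcast capacity region of two-phase bidirectional relaying,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~1, 2008.

\bibitem{nam08} W.~Nam, S.-Y. Chung, and Y.~H. Lee, ``Capacity bounds for two-way relay channels,'' in \emph{Proc. Int. Zurich Seminar on Communications}, 2008.

\bibitem{ojk} L.~Ong, S.~J. Johnson, and C.~M. Kellett, ``The capacity region of multiway relay channels over finite fields with full data exchange,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, 2011.

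\bibitem{oj} L.~Ong and S.~J. Johnson, ``The capacity region of the restricted two-way relay channel with any deterministic uplink,'' \emph{IEEE Commun. Lett.}, vol.~16, no.~3, 2012. arXiv:1111.2102.

\bibitem{ojmulti} L.~Ong and S.~J. Johnson, ``The capacity region of restricted multi-way relay channels with deterministic uplinks,'' arXiv:1205.5602, 2012.

\bibitem{yilmaz} E.~Y{\i}lmaz and R.~Knopp, ``Hash-and-forward relaying for two-way relay channel,'' arXiv:1102.3082, 2011.

\bibitem{lim} S.~H. Lim, C.~Feng, A.~Pastore, B.~Nazer, and M.~Gastpar, ``A joint typicality approach to algebraic network information theory,'' arXiv:1606.09548, 2016.

\bibitem{nam10} W.~Nam, S.-Y. Chung, and Y.~H. Lee, ``Capacity of the Gaussian two-way relay channel to within $\frac12$ bit,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~11, 2010.

\bibitem{zhang} Z.~Zhang, ``Partial converse for a relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~5, 1988.

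\bibitem{wbo} X.~Wu, L.~P. Barnes, and A.~\"Ozg\"ur, ``The capacity of the relay channel: Solution to Cover's problem in the Gaussian case,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1, 2019.

\bibitem{liu} J.~Liu, ``Minoration via mixed volumes and Cover's problem for general channels,'' \emph{Probab. Theory Related Fields}, vol.~183, 2022.

\bibitem{marton} K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~3, 1986.

\bibitem{pw} Y.~Polyanskiy and Y.~Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~7, 2016.

\bibitem{sv} S.~Shamai and S.~Verd\'u, ``The empirical distribution of good codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~3, 1997.

\bibitem{sf} O.~Shayevitz and M.~Feder, ``Optimal feedback communication via posterior matching,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.

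\bibitem{cc} H.~Chen and R.~Cramer, ``Algebraic geometric secret sharing schemes and secure multi-party computations over small fields,'' in \emph{Proc. CRYPTO}, 2006.

\bibitem{fy} S.~L. Fong and R.~W. Yeung, ``Feedback enlarges capacity region of two-way relay channel,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2011.

\bibitem{ng} B.~Nazer and M.~Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~10, 2007.

\bibitem{albert} A.~A. Albert, ``Quasigroups.~I,'' \emph{Trans. Amer. Math. Soc.}, vol.~54, 1943.

\bibitem{tvz} M.~A. Tsfasman, S.~G. Vl\u{a}du\c{t}, and T.~Zink, ``Modular curves, Shimura curves, and Goppa codes, better than Varshamov--Gilbert bound,'' \emph{Math. Nachr.}, vol.~109, 1982.

\bibitem{stichtenoth} H.~Stichtenoth, \emph{Algebraic Function Fields and Codes}, 2nd~ed. Springer, 2009.

\end{thebibliography}

\end{document}
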